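# THE POINTS THAT STEP SIZE SELECTION CAN REACH IN THE PRIMAL AFFINE SCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated affine scaling methods of Tsuchiya and Monteiro and of Saigal use the fact that, near the optimal face, an affine scaling step acts as a Newton step towards the analytic center of a polytope. We determine which points such steps can reach when every positive step length that keeps the iterate interior is allowed. In a polytope of dimension $d$, the center can be reached exactly from every interior point in at most $2d+1$ Newton steps. From almost every interior point, every interior point can be reached in $d+1$ steps. In general the reachable set is the affine slice of the interior defined by an equitable partition of the constraints.

For a linear program with an interior point, an optimal solution and a nonconstant objective, we obtain a similar description of the small values that the vanishing variables can take, for every interior start. After finitely many steps, the objective gaps can be made to follow any positive sequence that starts small enough and falls by a factor of at least four at each step, while the dual estimates converge to the analytic center of the optimal dual face. These are existence results: the step sizes depend on the solution.

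**Key words:** Linear programming, affine scaling, analytic center, Newton's method, reachable sets.

**Abbreviated title:** Reachable sets of affine scaling

## 1 Introduction

We study the freedom that the choice of step sizes gives to the primal affine scaling method for the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $A$ has $m$ rows and $n$ columns. A feasible $x>0$ is called an interior point. We make three assumptions.

**Assumption 1** *An interior point and an optimal solution exist.*

**Assumption 2** *The rows of $A$ are linearly independent.*

**Assumption 3** *The objective takes more than one value on the feasible set.*

Tsuchiya and Muramatsu [12] proved that the method converges to an optimal solution when each step goes a fixed fraction, at most $\frac23$, of the way to the boundary. The dual estimates then converge to the analytic center of the optimal dual face. Hall and Vanderbei [4] showed that longer steps can destroy the dual convergence.

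Tsuchiya and Monteiro [11] observed that, after a normalization, an affine scaling step near the optimal face is almost a Newton step for the analytic center of a polytope $P$. They alternated centering steps (correctors) with long steps (predictors), and obtained two step convergence of order 1.3. Saigal [10] took two correctors between predictors, and obtained three step quadratic convergence. In both methods, the distance that remains to the center limits the length of the predictor.

This raises a question. Can finitely many steps remove that distance altogether? More generally, which points of $P$ can be reached when nothing but the step sizes is chosen? We answer this without any nondegeneracy assumption.

1. The set that Newton steps can reach in a polytope of dimension $d$ is a slice of the interior by an affine subspace through the center $v^*$. The subspace is defined by equations $v_i/v_i^*=v_j/v_j^*$, and we identify them. Every point of the slice is reached within $2d+1$ steps (Theorem 10).
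2. From almost every start, $d+1$ steps reach every interior point (Theorem 6). In a simplex, almost every start needs at least $d$ steps to reach a given point (Proposition 11).
3. For the affine scaling method, let $s^*$ be the dual slack at the analytic center of the optimal dual face. Near the optimal face, the only restrictions that the start places on the vanishing variables are equations $x_is_i^*=x_js_j^*$ (Theorem 15).
4. From every start, convergence of the dual estimates to $s^*$ is compatible with arbitrarily fast convergence of the objective (Theorem 16).

The step sizes are built from the solution and from the target. The results therefore describe what step size selection can do, and they do not give a practical rule.

The usual iteration bounds for Newton's method depend on the starting point and on the accuracy [9]. Hildebrand [6] determined the best worst-case length of a single Newton step. The bounds above depend only on the dimension. Reachable sets of numerical iterations were studied by Helmke and Fuhrmann [5] for the inverse power method, and by Jordan [7] for several iterations of linear algebra. We know of no earlier description of these sets for an interior point method. We use ideas of Megiddo and Shub [8] on boundary behavior, and of Adler and Monteiro [1] on continuous trajectories. Equitable partitions were used by Grohe, Kersting, Mladenov and Selman [3] to reduce the size of linear programs.

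Section 2 states the method, and Section 3 relates it to Newton's method. Section 4 examines the Newton direction near a face, and Section 5 uses the faces to steer the iterates. Section 6 studies the sets that Newton steps cannot leave. The reachable sets are found in Section 7 for Newton's method and in Section 8 for affine scaling. Section 9 treats rates of convergence, and Section 10 compares the results with the accelerated methods.

## 2 The Affine Scaling Method

For a vector $x$, let $X$ be the diagonal matrix with diagonal $x$, and let $\phi(x)=\max_jx_j$. The vector of ones is $e$. The method is the following.

**Step 0** Take an interior point $x^0$ and set $k=0$.

**Step 1** Compute the dual estimate $y^k=(AX_k^2A^T)^{-1}AX_k^2c$ and its slack $s^k=c-A^Ty^k$.

**Step 2** Select any step size $0<\alpha_k<1$.

**Step 3** Set $x^{k+1}=x^k-\alpha_kX_k^2s^k/\phi(X_ks^k)$, increase $k$, and return to Step 1.

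The slack $s(x)$ computed at $x$ minimizes $\|Xs\|$ over $c+\operatorname{range}A^T$. The direction $p(x)=X^2s(x)$ satisfies $Ap=0$, $c^Tp=\|Xs\|^2>0$ and

$$\sum_j\frac{p_j\xi_j}{x_j^2}=c^T\xi\qquad\text{for all }\xi\in\ker A.\tag{1}$$

Thus a step is a move from $x$ to any interior point $x-\lambda p(x)$ with $\lambda>0$. A point is *reachable* if finitely many steps, possibly none, lead to it from $x^0$.

Let $F^*$ be the optimal face and $c^*$ the optimal value. Let $N$ be the set of variables that vanish on $F^*$, let $B$ be its complement, and let $q=|N|$. The slack $s^*$ at the analytic center of the optimal dual face has $s_B^*=0$ and $s_N^*>0$. Put

$$L=\{\xi_N:\xi\in\ker A\},$$

and fix a linear map $\Lambda:L\to\ker A$ with $(\Lambda\omega)_N=\omega$. A vector $s$ with $s_B=0$ lies in $c+\operatorname{range}A^T$ exactly when $s_N\in s_N^*+L^\perp$.

For an interior point $x$, define the gap and the normalized iterate by

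$$g(x)=c^Tx-c^*=s_N^{*T}x_N,\qquad v(x)=x_N/g(x).$$

Then $v(x)$ is a positive point of the polytope

$$P=\{v\in L: s_N^{*T}v=1,\ v\ge0\}.$$

The analytic center $v^*$ of $P$ maximizes $\sum_j\log v_j$ on $P$. By [10, Theorem 13],

$$q\,v_j^*s_j^*=1\qquad(j\in N).\tag{2}$$

Finally, put $h(x)=v(x)-p_N(x)/c^Tp(x)$. Suppose that we move from $x$ along $-p(x)$ until the gap has fallen from $g$ to $\gamma\ge0$. The new point $x^+=x-(g-\gamma)p/c^Tp$ satisfies

$$x_N^+=\gamma v+(g-\gamma)h,\qquad\text{and}\qquad v(x^+)=v+th\ \text{ with }\ t=\frac g\gamma-1\ \text{ if }\gamma>0.\tag{3}$$

We call $t$ the *length* of the step.

## 3 Newton's Method and the Affine Scaling Step

By a *polytope* we mean a bounded intersection of an affine subspace with the nonnegative orthant, containing a positive vector. Every polytope is the set $P$ of some linear program: take $L$ to be its span, define $s^*$ by (2), and minimize $s^{*T}x$ over the nonnegative vectors of $L$.

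Write $P^\circ$ for the set of positive points of $P$, $T$ for the linear space parallel to $\operatorname{aff}P$, and $d=\dim T$. The Newton direction at $v\in P^\circ$ is the unique $\Delta=\Delta(v)\in T$ with

$$\sum_j\frac{(\Delta_j-v_j)\xi_j}{v_j^2}=0\qquad\text{for all }\xi\in T.\tag{4}$$

A *Newton step* of length $t>0$ is a move to a point $v+t\Delta(v)\in P^\circ$. We use three standard facts [9]. The direction $\Delta$ vanishes only at $v^*$. From every point of $P^\circ$, some sequence of Newton steps converges to $v^*$. Also,

$$\Delta(v^*+z)=-z+O(\|z\|^2).\tag{5}$$

Let $\sigma(v)$ minimize $\|V\sigma\|$ over $s_N^*+L^\perp$. Dikin's formula for weighted least squares (see [13]) states that

$$\sigma(v)=\frac{\sum_\beta\kappa_\beta v_\beta^2\,\sigma^\beta}{\sum_\beta\kappa_\beta v_\beta^2},\qquad v_\beta=\prod_{j\in\beta}v_j.\tag{6}$$

Here $\beta$ runs over a finite family of index sets, and the numbers $\kappa_\beta>0$ and the vectors $\sigma^\beta$ do not depend on $v$. In particular, $\sigma$ is bounded on $P^\circ$.

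**Lemma 1** *We have $\sigma(v^*)=s_N^*$. For $v\in P^\circ$ and $\sigma=\sigma(v)$,*

$$\Delta(v)=v-\frac{V^2\sigma}{\sigma^TV^2\sigma},\qquad\sigma^TV^2\sigma\ge\frac1q.\tag{7}$$

*Hence $\Delta$ is rational, and $\Delta_j(v)=v_j+O(v_j^2)$ uniformly on $P^\circ$.*

**Proof:** The minimizer is characterized by $V^2\sigma\in L$, so (2) gives the first statement. Since $\sigma-s_N^*$ is orthogonal to $L$, we have $\sigma^Tv=1$, $\sigma\perp T$ and $s_N^{*T}V^2\sigma=\sigma^TV^2\sigma$. The first relation and the Cauchy–Schwarz inequality give the lower bound. The third shows that the vector in (7) lies in $T$, and the second shows that it satisfies (4). ∎

The next lemma is a form of the connection found in [11] and [10]. We include a short proof.

**Lemma 2** *Let $x$ range over interior points with $x_B$ in a compact set of positive vectors and $v=v(x)$ in a compact subset of $P^\circ$. Then, uniformly as $g=g(x)\to0$,*

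$$s_B(x)=O(g^2),\quad s_N(x)=\sigma(v)+O(g),\quad \frac{p(x)}{c^Tp(x)}=O(1),\quad h(x)=\Delta(v)+O(g).$$

**Proof:** Let $r$ be $s(x)$ minus the vector with $N$-part $\sigma=\sigma(v)$ and $B$-part zero. Then $r\in\operatorname{range}A^T$. So $r$ is orthogonal to $X^2s(x)$ and to the bounded vector $\xi=\Lambda(V^2\sigma)$. Hence

$$\|Xr\|^2=-g^2r_N^TV^2\sigma=g^2r_B^T\xi_B=O(g^2)\|Xr\|.$$

Thus $Xr=O(g^2)$, which gives the first two estimates. It follows that $p_B=O(g^2)$, $p_N=g^2(V^2\sigma+O(g))$ and $c^Tp=g^2(\sigma^TV^2\sigma+O(g))$. The other two estimates now follow from (7). ∎

## 4 The Newton Direction near a Face

Let $F$ be a nonempty face of $P$, possibly $P$ itself, and let $J$ be the set of coordinates that vanish on $F$. Put $T_F=\{\xi\in T:\xi_J=0\}$. In the remaining coordinates, $F$ is a polytope. It therefore has its own center, and its own Newton direction $\Delta^F\in T_F$ on its relative interior $F^\circ$. A vertex is its own center.

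The following expansion is in the spirit of Megiddo and Shub [8].

**Lemma 3** *For each $u\in F^\circ$ there is a linear map $K:T\to T$ with $(K\xi)_J=\xi_J$ such that*

$$\Delta(u+\xi)=\Delta^F(u)+K\xi+O(\|\xi\|^2)\qquad\text{for }u+\xi\in P^\circ.$$

*If $u$ is the center of $F$, then $K$ is invertible. If $u$ is a vertex, then $K$ is the identity.*

**Proof:** Let $v$ be near $u$, and let $a$ be the $J$-part of a vector of $T$. Define $G(v,a)$ as the unique $\delta\in T$ with $\delta_J=a$ and

$$\sum_{j\notin J}\frac{(\delta_j-v_j)\eta_j}{v_j^2}=0\qquad\text{for all }\eta\in T_F.$$

The map $G$ is analytic. By (4), $\Delta(v)=G(v,\Delta_J(v))$ on $P^\circ$, and $\Delta^F(v)=G(v,0)$ on $F^\circ$. By Lemma 1, $\Delta_J(u+\xi)=\xi_J+O(\|\xi\|^2)$. So we may take $K$ to be the derivative at zero of $\xi\mapsto G(u+\xi,\xi_J)$.

If $K\xi=0$, then $\xi\in T_F$. When $u$ is the center of $F$, relation (5) for $F$ gives $K\xi=-\xi$ on $T_F$, so $K$ is injective. At a vertex, a vector of $T$ is determined by its $J$-part, so $K$ is the identity. ∎

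We also need this expansion in some complex directions.

**Lemma 4** *Let $u$ be the center of $F$, and let $\xi^*=v^*-u$. Let $\eta\neq0$ be a small complex number, and let $\xi$ be a point of the complexification of $T$ close to $\xi^*$. Then the rational map $\Delta$ is regular at $u+\eta\xi$, and, uniformly in $\xi$,*

$$\Delta(u+\eta\xi)=\eta K\xi+O(|\eta|^2).$$

**Proof:** Substitute $v=u+\eta\xi$ in (6). Since $\xi_J^*>0$, each $v_\beta^2$ is a power of $\eta$ times a polynomial that is positive at $(0,\xi^*)$. After the lowest power of $\eta$ is cancelled, the denominator in (6) is positive at $(0,\xi^*)$. So $\sigma$ extends holomorphically to a neighborhood of that point.

The same then holds for $\sigma^TV^2\sigma$. Its value at $(0,\xi^*)$ is at least $1/q$, as is seen by letting real $\eta$ decrease to zero. By (7), $\Delta(u+\eta\xi)$ extends holomorphically too.

For real $\xi$ near $\xi^*$ and small $\eta>0$, the point $u+\eta\xi$ is in $P^\circ$. By Lemma 3, the first two Taylor coefficients in $\eta$ are then $0$ and $K\xi$. By the identity theorem, this remains true for complex $\xi$. ∎

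## 5 Steering along the Boundary

The *boundary path* of $u^0\in P^\circ$ is defined as follows. Let $F_i$ be the face with $u^i\in F_i^\circ$. If $u^i$ is the center of $F_i$, stop. Otherwise put

$$u^{i+1}=u^i+t_i\Delta^{F_i}(u^i),$$

where $t_i>0$ is the largest length that keeps the point in $F_i$. We call $u^0$ *regular* if each move lowers the dimension of the face by exactly one and the path ends at a vertex. The path then has $d$ moves.

**Proposition 5** *There is a proper algebraic subset $Z$ of $\operatorname{aff}P$ such that every point of $P^\circ\setminus Z$ is regular.*

**Proof:** We use induction on $d$, taking $Z$ empty for $d=0$. Let $d\ge1$, and let the coordinate $v_j$ be nonconstant on $P$. Consider the rational map

$$\psi_j(v)=v+t(v)\Delta(v),\qquad t(v)=-v_j/\Delta_j(v),$$

into the hyperplane $v_j=0$ of $\operatorname{aff}P$. Its derivative differs from $I+t(v)\Delta'(v)$ by a map of rank at most one.

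By (5), there are points arbitrarily close to $v^*$ with $\Delta_j\ne0$. At such points $\Delta'$ is close to $-I$ and $|t(v)|$ is large, so $I+t(v)\Delta'(v)$ is invertible. Hence $\psi_j$ has rank $d-1$ there, and its image contains an open subset of the hyperplane.

Choose a nonzero polynomial $f_j$ on the hyperplane as follows. If the hyperplane meets $P$ in a facet, let $f_j$ vanish on the exceptional set of that facet. Otherwise let $f_j$ vanish on the whole intersection with $P$. Then $f_j\circ\psi_j$ is a nonzero rational function. Let $Z$ consist of $v^*$ and the zeros of the numerators of these functions.

If $u^0\notin Z$, then $u^1=\psi_j(u^0)$ for some $j$, and $f_j(u^1)\ne0$. We may enlarge the exceptional set of each facet to contain the affine hulls of its proper faces. Then $u^1$ lies in the relative interior of a facet and is regular for that facet. ∎

We now stop slightly short of the boundary at each move. The shortfalls determine the position of the iterate relative to the final vertex, and one long step magnifies that position.

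**Theorem 6** *Let $d\ge1$, and let $v^0\in P^\circ$ be regular.*

1. *Let $\mathcal C\subset P^\circ$ be compact and let $\epsilon_0>0$. There are $d+1$ Newton steps from $v^0$, with lengths depending continuously on $w\in\mathcal C$, whose end point $v^{d+1}(w)$ is within $\epsilon_0$ of $w$.*
2. *Every point of $P^\circ$ is reached exactly from $v^0$ in $d+1$ Newton steps.*

**Proof:** Let $u^0=v^0,\dots,u^d$ be the boundary path. Let $J_i$ be the set of zero coordinates of $u^i$, and let $K_i$ be the map of Lemma 3 at $u^i$. For $\delta=(\delta_0,\dots,\delta_{d-1})\in\mathbb R^d$, define $\xi^0=0$ and

$$\xi^{i+1}=\xi^i+t_iK_i\xi^i-\delta_i\Delta^{F_i}(u^i).\tag{8}$$

For $j\in J_i$ we have $\xi_j^{i+1}=(1+t_i)\xi_j^i$. The sets $J_i$ increase, so $\xi_j^d$ is a positive multiple of $\xi_j^i$ whenever $j\in J_i$.

The linear map $\delta\mapsto\xi^d$ is injective. Indeed, suppose $\delta_i$ is the first nonzero entry of $\delta$. Then $\xi^{i+1}=-\delta_i\Delta^{F_i}(u^i)$ is nonzero on $J_{i+1}\setminus J_i$, and therefore so is $\xi^d$. The map is thus an isomorphism onto $T$.

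Choose $\delta=\delta(w)$ so that $\xi^d=w-u^d$. Then $\xi_j^i>0$ for all $j\in J_i$, uniformly for $w\in\mathcal C$.

For small $\epsilon>0$, take steps of lengths $t_i-\epsilon\delta_i$ for $i=0,\dots,d-1$. We claim that, uniformly on $\mathcal C$,

$$v^i=u^i+\epsilon\xi^i+O(\epsilon^2)\qquad\text{and}\qquad v^i\in P^\circ.$$

If this holds for $i$, then Lemma 3 and (8) give the expansion for $i+1$. The point $v^{i+1}$ is positive because $\xi^{i+1}$ is positive on $J_{i+1}$ and $u^{i+1}$ is positive elsewhere. This proves the claim.

Since $u^d$ is a vertex, Lemma 3 gives $\Delta(v^d)=\epsilon\xi^d+O(\epsilon^2)$. A last step of length $1/\epsilon$ ends at $u^d+\xi^d+O(\epsilon)=w+O(\epsilon)$. This proves Part 1.

For Part 2, let $\bar w$ be the target. Let $\mathcal C\subset P^\circ$ be a closed ball of radius $\epsilon_0$ about $\bar w$. The map $w\mapsto\bar w+w-v^{d+1}(w)$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point, and there $v^{d+1}(w)=\bar w$. ∎

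## 6 Invariant Sets

A start that is not regular might be confined to a curved algebraic set. We show that this cannot happen.

We use two standard facts. First, a semialgebraic set has the same dimension as its Zariski closure, and this is the largest dimension of a topological ball that it contains [2, Chapter 2]. Second, let $\mathcal W$ be an irreducible complex variety of dimension $\nu$, and let $u\in\mathcal W$. Its *tangent cone* at $u$ is the set of limits of $(x^i-u)/\eta_i$, where $x^i\in\mathcal W$ and the complex numbers $\eta_i\neq0$ tend to zero. This is an algebraic cone, and all its irreducible components have dimension $\nu$ [14, Chapter 7].

The first lemma applies both to Newton's method, with $f=\Delta$, and to affine scaling, with $f=-p$.

**Lemma 7** *Let $\mathcal W$ be the complex Zariski closure of the set reachable from a given start, and let $\nu=\dim\mathcal W$.*

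1. *$\mathcal W$ is irreducible.*
2. *The points reachable in at most $\nu$ steps are Zariski dense in $\mathcal W$.*
3. *If $x\in\mathcal W$ and $f$ is regular at $x$, then $x+tf(x)\in\mathcal W$ for every complex $t$.*

**Proof:** Let $R_k$ be the set reachable in at most $k$ steps, and let $\mathcal W_k$ be its Zariski closure. Allowing steps with $t=0$, we see that $R_k$ is the image under a rational map of a subset of $\mathbb R^k$ with nonempty interior. So $\mathcal W_k$ is irreducible.

For $x\in R_k$ and small $t\ge0$, we have $x+tf(x)\in\mathcal W_{k+1}$. By Zariski density, this holds for every complex $t$ and every $x\in\mathcal W_k$ at which $f$ is regular.

Hence, as soon as $\mathcal W_{k+1}=\mathcal W_k$, this variety has the property in Part 3 and contains every reachable point. It therefore equals $\mathcal W$. Until then the dimension grows with each step, so the first such $k$ is at most $\nu$. ∎

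An *invariant flat* is an affine subspace $H\subset\operatorname{aff}P$ that meets $P^\circ$ and is parallel to $\Delta(v)$ for every $v\in H\cap P^\circ$. It contains $v^*$, since Newton steps can be made to converge to $v^*$.

**Theorem 8** *For Newton's method started at any $v^0\in P^\circ$, the variety $\mathcal W$ is the complexification of an invariant flat.*

**Proof:** We show that $\mathcal W$ is a cone with respect to so many points that it must be affine. As $\mathcal W$ is closed, it contains $v^*$.

Let $u$ be the center of a face, and suppose that the segment from $u$ to $v^*$ lies in $\mathcal W$. Then $\xi^*=v^*-u$ belongs to an irreducible component $\Gamma$ of the tangent cone at $u$. Take $\xi\in\Gamma$ near $\xi^*$, and take points $x^i=u+\eta_i\xi^i\in\mathcal W$ with $\eta_i\to0$ and $\xi^i\to\xi$. By Lemmas 4 and 7,

$$x^i+\eta_i^{-1}\Delta(x^i)\in\mathcal W,\qquad x^i+\eta_i^{-1}\Delta(x^i)\longrightarrow u+K\xi.$$

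So $\mathcal W$ contains a nonempty open part of $u+K\Gamma$, and hence all of it. Since $K$ is invertible, the two irreducible varieties have the same dimension. Therefore $\mathcal W=u+K\Gamma$, and $\mathcal W$ is a cone with apex $u$.

This argument applies first to $u=v^*$. So $\mathcal W$ contains the segment from $v^*$ to each of its points. The argument then applies to every face center that lies in $\mathcal W$.

Let $H$ be the affine hull of the face centers that lie in $\mathcal W$. A variety that is a cone with apex $u$ and also with apex $u'$ is invariant under translations along $u-u'$. This is seen by composing two dilations with reciprocal ratios. Hence $H\subset\mathcal W$.

We next show that $\mathcal W\cap F^\circ\subset H$ for every face $F$, by induction on $\dim F$. Let $v\in\mathcal W\cap F^\circ$. The segment from $v^*$ to $v$ lies in $\mathcal W$, and all its points except possibly $v$ lie in $P^\circ$. Apply Lemma 7 along the segment and pass to the limit with Lemma 3. This gives $v+t\Delta^F(v)\in\mathcal W$ for all $t$.

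Thus the Newton steps of $F$ preserve $\mathcal W\cap F^\circ$. So the center $u$ of $F$ lies in $\mathcal W$, and hence in $H$. If $v\ne u$, the ray from $u$ through $v$ lies in $\mathcal W$. It leaves $F$ at a point $v'$ of a smaller face. By induction $v'\in H$, and so $v\in H$.

Every reachable point is therefore in $H$. Since also $H\subset\mathcal W$, the variety $\mathcal W$ is the complexification of $H$. The flat $H$ is invariant by Lemma 7. ∎

We now list the invariant flats. For a partition $\pi$ of the coordinates, put

$$H_\pi=\{v\in\operatorname{aff}P:\ v_j/v_j^*\text{ is constant on each block of }\pi\}.$$

Call $\pi$ *equitable* if replacing the ratios $v_j/v_j^*$ by their block averages maps $\operatorname{aff}P$ into itself. For a simplex, every partition is equitable. For a square, the proper flats obtained from equitable partitions are the center and the four axes of symmetry.

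**Theorem 9** *If $\pi$ is equitable, then $H_\pi$ is an invariant flat. Conversely, let $H$ be an invariant flat. Let $\pi$ put $i$ and $j$ in one block when $v_i/v_i^*=v_j/v_j^*$ throughout $H$. Then $\pi$ is equitable and $H=H_\pi$. In particular, there are finitely many invariant flats.*

**Proof:** Newton's method commutes with positive scalings of the coordinates, so we may assume $v^*=e$. Then $T\perp e$. Let $E$ be the orthogonal projection that averages over the blocks of $\pi$. The partition is equitable exactly when $ET\subset T$.

Suppose $ET\subset T$. Then $T=ET\oplus(T\cap\ker E)$ and $H_\pi=e+ET$. For $v\in H_\pi\cap P^\circ$, let $\delta$ be the Newton direction of the polytope $P\cap H_\pi$. It satisfies (4) for $\xi\in ET$. It also satisfies (4) for $\xi\in\ker E$, because $(\delta_j-v_j)/v_j^2$ is constant on blocks. So $\delta=\Delta(v)$, and $H_\pi$ is invariant.

For the converse, write $H=e+S$. Take $a\in T$ orthogonal to $S$, and consider

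$$f(z)=\sum_j\frac{a_j}{1+z_j}\qquad\text{for small }z\in S.$$

Since $a$ is orthogonal to $e$ and to $S$, we have $f(z)=O(\|z\|^2)$. Equation (4) with $\xi=a$ gives

$$f'(z)\,\Delta(e+z)=-f(z).$$

Suppose $f$ has a lowest nonzero Taylor term $f_k$, of degree $k\ge2$. By (5) and Euler's identity, the last equation gives $-kf_k=-f_k$, which is impossible. So $f$ vanishes identically, and $\sum_ja_jz_j^k=0$ for all $k\ge0$ and $z\in S$.

Choose $z\in S$ with different values on different blocks. The corresponding Vandermonde matrix is nonsingular, so $a$ sums to zero on each block. That is, $Ea=0$. Since $E$ fixes $S$, we obtain $ET=S$. Hence $\pi$ is equitable and $H=H_\pi$. ∎

## 7 The Reachable Set of Newton's Method

We can now answer the question for polytopes.

**Theorem 10** *Let $P$ be a polytope of dimension $d$, and let $v^0\in P^\circ$. Among the equitable partitions $\pi$ with $v^0\in H_\pi$ there is a coarsest one. Write $H(v^0)$ for its flat and $\nu$ for the dimension of this flat.*

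1. *The set reachable from $v^0$ by Newton steps is exactly $H(v^0)\cap P^\circ$.*
2. *Each of its points is reached in at most $2\nu+1$ steps. In particular, the analytic center is reached exactly in at most $2d+1$ steps.*
3. *The conclusion of Theorem 6(1) holds for compact subsets of $H(v^0)\cap P^\circ$, with a fixed number of steps not exceeding $2\nu+1$.*

*If the ratios $v_j^0/v_j^*$ are pairwise distinct, all of $P^\circ$ is reachable.*

**Proof:** Let $H$ be the flat of Theorem 8. It contains every reachable point. By Theorem 9, $H=H_\pi$ for the equitable partition $\pi$ defined there. Let $\pi'$ be any equitable partition with $v^0\in H_{\pi'}$. Newton steps cannot leave $H_{\pi'}$, so $H\subset H_{\pi'}$, and $\pi'$ refines $\pi$. Thus $\pi$ is the coarsest partition, and $H=H(v^0)$.

If $\nu=0$, then $v^0=v^*$ and there is nothing more to prove. Otherwise $P\cap H$ is a polytope of dimension $\nu$. By (4), its Newton direction is the restriction of $\Delta$. By Lemma 7 and Proposition 5, some point reachable in at most $\nu$ steps is regular for $P\cap H$. Apply Theorem 6 to $P\cap H$ from that point. ∎

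The count $d+1$ in Theorem 6 is within one of the best possible.

**Proposition 11** *Let $P=\{v\ge0:e^Tv=1\}$ have dimension $d$, and let $w\in P^\circ$. From almost every start, at least $d$ Newton steps are needed to reach $w$.*

**Proof:** Here $\sigma(v)=e$. By (7), a step from $v$ ends at a positive multiple $v^+$ of $v-\lambda V^2e$, for some $\lambda>0$. With $a=\lambda v$, this gives $a_j-a_j^2=\theta v_j^+$ for all $j$ and some $\theta>0$. Given $v^+$ and $\theta$, there are finitely many solutions $a$, and $v=a/e^Ta$. So the predecessors of a point form a semialgebraic set of dimension at most one. The starts that reach $w$ within $k$ steps therefore form a set of dimension at most $k$. ∎

## 8 The Reachable Set of the Affine Scaling Method

We return to the linear program and fix an arbitrary interior start $x^0$. Lemma 2 is only an approximation. To obtain exact statements, we must show that its error does not carry $v(x)$ out of the flat in which we can steer.

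We begin with the continuous trajectories, whose limits were studied by Adler and Monteiro [1]. We write $\operatorname{ri}F^*$ for the relative interior of $F^*$.

**Lemma 12** *There is a continuous injective map $x\mapsto(\bar x(x),a(x))$ from the interior points into $\operatorname{ri}F^*\times L$ with the following property. Let $\tau$ be such that $\omega=\tau v^*-a(x)>0$. Then some sequence of points reachable from $x$ converges to $\bar x(x)$, while the normalized iterates converge to $\omega/s_N^{*T}\omega$.*

**Proof:** For $0<\mu\le\infty$, let $x(\mu)$ minimize $c^Tx'/\mu+\sum_j(x_j'/x_j-\log x_j')$ over the interior points $x'$. The minimizer exists, is unique, and is characterized by

$$\sum_j\frac{\xi_j}{x_j(\mu)}=\sum_j\frac{\xi_j}{x_j}+\frac{c^T\xi}{\mu}\qquad\text{for all }\xi\in\ker A.\tag{9}$$

We have $x(\infty)=x$. By (1), the derivative of $x(\mu)$ with respect to $1/\mu$ is $-p(x(\mu))$. Euler's method for this differential equation consists of affine scaling steps. So each $x(\mu)$, and each point one step from it, is a limit of points reachable from $x$.

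Write $x(\mu)=\tilde x+\mu\Lambda r$ with $\tilde x\in\operatorname{aff}F^*$ and $r\in L$. Split (9) into the equations with $\xi_N=0$ and those with $\xi\in\Lambda L$, and multiply the latter by $\mu$. The resulting system in $(\tilde x,r)$ is analytic at $\mu=0$, where it reads

$$\sum_{j\in B}\frac{\xi_j}{\tilde x_j}=\sum_{j\in B}\frac{\xi_j}{x_j}\quad(\xi\in\ker A,\ \xi_N=0),\qquad\sum_{j\in N}\frac{\eta_j}{r_j}=s_N^{*T}\eta\quad(\eta\in L).$$

The first part is solved by the minimizer $\bar x=\bar x(x)\in\operatorname{ri}F^*$ of $\sum_{j\in B}(\tilde x_j/x_j-\log\tilde x_j)$. By (2), the second part is solved by $r=qv^*$. The Jacobian is block diagonal with definite blocks. By the implicit function theorem, $x(\mu)$ is analytic at $\mu=0$, with

$$x(0)=\bar x,\qquad x_N(\mu)=q\mu v^*+\mu^2a+O(\mu^3),$$

where $\bar x$ and $a=a(x)\in L$ depend continuously on $x$.

Comparing the terms of order zero in (9), we find

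$$\sum_j\frac{\xi_j}{x_j}=\sum_{j\in B}\frac{\xi_j}{\bar x_j}-\sum_{j\in N}(s_j^*)^2a_j\xi_j\qquad\text{for all }\xi\in\ker A.$$

So $(\bar x,a)$ determines the derivative at $x$ of the strictly concave function $\sum_j\log x_j$ on the feasible set. It therefore determines $x$.

Finally, consider the point $x(\mu)-(\mu-\tau\mu^2/q)\,dx/d\mu$. It tends to $\bar x$ as $\mu\to0$, and its $N$-part is $\mu^2(\tau v^*-a)+O(\mu^3)$. Since $dx/d\mu=p/\mu^2$, for small $\mu$ it is one step from $x(\mu)$. This gives the required sequence. ∎

**Proposition 13** *There are $\bar x\in\operatorname{ri}F^*$ and $w^0\in P^\circ$ such that*

1. *some sequence of reachable points $x$ satisfies $x\to\bar x$ and $v(x)\to w^0$;*
2. *$v(x)\in H(w^0)$ for every reachable $x$.*

**Proof:** Let $\mathcal W$ and $\nu$ be as in Lemma 7 for the affine scaling method. The reachable set contains a compact topological ball $\mathcal O$ of dimension $\nu$. We shall embed $\mathcal O$ in $\mathcal W$ in a second way.

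By (5), the map $w\mapsto w-\Delta(w)$ is injective on a neighborhood of $v^*$. Fix $\tau$ so large that, for all $x\in\mathcal O$,

$$\tau v^*-a(x)=\gamma(x)w(x)$$

with $\gamma(x)>0$ and with $w(x)\in P^\circ$ in this neighborhood.

For $\bar x\in\operatorname{ri}F^*$ and $\omega\in L$, let $\Lambda_{\bar x}\omega$ be the unique $\xi\in\ker A$ with $\xi_N=\omega$ and

$$\sum_{j\in B}\frac{\xi_j\eta_j}{\bar x_j^2}=0\qquad\text{for all }\eta\in\ker A\text{ with }\eta_N=0.$$

This linear map depends analytically on $\bar x$.

Fix $x\in\mathcal O$, and abbreviate $\bar x(x)$, $\gamma(x)$, $w(x)$ to $\bar x$, $\gamma$, $w$. Along the sequence of Lemma 12, the vectors $p/c^Tp$ are bounded, and their $N$-parts tend to $w-\Delta(w)$, by Lemma 2. If $\eta\in\ker A$ and $\eta_N=0$, then $c^T\eta=0$. So (1) shows that these vectors converge to $\Lambda_{\bar x}(w-\Delta(w))$. The line through each reachable point in the direction $p$ lies in $\mathcal W$. Passing to the limit, we obtain for every $\kappa>0$

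$$\Theta(x)=\bar x+\kappa\gamma\,\Lambda_{\bar x}\big(w-\Delta(w)\big)\in\mathcal W.$$

The map $\Theta$ is continuous on $\mathcal O$. It is also injective when $\kappa$ is small. Indeed, the $N$-part of $\Theta(x)$ determines $\gamma$, by multiplication with $s_N^{*T}$. It then determines $w$, and hence $a(x)$. The map $\bar x\mapsto\Lambda_{\bar x}$ is Lipschitz on the compact set $\bar x(\mathcal O)$, so for small $\kappa$ the point $\Theta(x)$ also determines $\bar x$. By Lemma 12, it determines $x$.

Now $\Theta(x)_N\in\operatorname{span}H(w(x))$, and by Theorem 9 only finitely many flats $H(w(x))$ occur. So the $\nu$-dimensional ball $\Theta(\mathcal O)$ is covered by finitely many subvarieties of the form

$$\{x'\in\mathcal W:\ x_N'\in\operatorname{span}H(w(x))\}.$$

One of them must have dimension $\nu$. Since $\mathcal W$ is irreducible, that one equals $\mathcal W$. Take $\bar x=\bar x(x)$ and $w^0=w(x)$ for a corresponding $x$. ∎

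From now on, fix these $\bar x$ and $w^0$, and write $H=H(w^0)=v^*+S$. By (3) and Proposition 13,

$$h(x)\in S\qquad\text{for every reachable }x.\tag{10}$$

Choose $\rho>0$ so small that $v^*+z\in P^\circ$ and $\|z+\Delta(v^*+z)\|\le\|z\|/4$ for all $z\in T$ with $\|z\|\le2\rho$. By Lemma 2 and (5), there are a closed ball $\mathcal U$ about $\bar x$, on which $x_B>0$, and a constant $C>0$ such that

$$\|z+h(x)\|\le C(\|z\|^2+g(x)),\qquad\|p(x)\|\le C\,c^Tp(x)\tag{11}$$

for all interior $x\in\mathcal U$ for which $z=v(x)-v^*$ has norm at most $2\rho$. Let $\mathcal B=\{\zeta\in S:\|\zeta\|\le\rho\}$.

**Lemma 14** *Every neighborhood of $\bar x$ contains a continuous family of points $x(\zeta)$, $\zeta\in\mathcal B$, all reachable in the same number of steps, such that*

$$\|v(x(\zeta))-v^*\|\le2\rho,\qquad\|\zeta+h(x(\zeta))\|\le\rho/2.$$

**Proof:** By Theorem 10(3), there are Newton steps from $w^0$, with lengths continuous in $\zeta$, that end as close to $v^*+\zeta$ as we please. In particular, we can make the end point $w$ satisfy $\|w-v^*\|\le3\rho/2$ and $\|\zeta+\Delta(w)\|\le3\rho/8$. All the Newton iterates lie in a compact subset of $P^\circ$.

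Take affine scaling steps of the same lengths, starting from a point far along the sequence of Proposition 13(1). By Lemma 2, each step moves $x$ by $O(g)$. By (3), Lemma 2 and induction on the steps, the normalized iterates tend to the Newton iterates, uniformly in $\zeta$, as the starting point advances along the sequence. So the iterates are eventually interior, and their end points have the stated properties. ∎

**Theorem 15** *Let Assumptions 1–3 hold, and let $x^0$ be any interior point. Let $\pi$ be the partition of $N$ that puts $i$ and $j$ in one block when $x_is_i^*=x_js_j^*$ for every reachable $x$. There are an integer $k_0$ and a number $\bar\gamma>0$ with the following properties.*

1. *Let $\omega\in L$, $\omega>0$ and $s_N^{*T}\omega\le\bar\gamma$. Then $\omega$ is the $N$-part of a reachable point if and only if $\omega_js_j^*$ is constant on each block of $\pi$. In that case $k_0$ steps suffice.*
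2. *Some sequence of $k_0$ steps, the last of which has step size 1, ends in $\operatorname{ri}F^*$.*

*In particular, if the optimal solution is unique and the products $x_j^0s_j^*$, $j\in N$, are pairwise distinct, then every interior point with gap at most $\bar\gamma$ is reachable.*

**Proof:** Take the family of Lemma 14, and let $k_0-1$ be its number of steps. By (11), we can place it so close to $\bar x$ that a further move along $-p$, to any gap $\gamma$ with $0\le\gamma\le g$, stays in $\mathcal U$. Let $g_0>0$ be the least gap in the family. Choose $\bar\gamma\le g_0/2$ such that $4\bar\gamma\operatorname{diam}P\le\rho g_0$.

Let $\omega\in\operatorname{span}H$ be positive or zero, with $\gamma=s_N^{*T}\omega\le\bar\gamma$. Define

$$\Psi(\zeta,\omega)=\zeta+h(x(\zeta))-\frac{\omega-\gamma\,v(x(\zeta))}{g(x(\zeta))-\gamma}.\tag{12}$$

All three terms lie in $S$, and the last has norm at most $\rho/2$. So $\Psi(\cdot,\omega)$ maps $\mathcal B$ into itself and has a fixed point $\zeta$. By (3), the move from $x(\zeta)$ to gap $\gamma$ ends at a point with $N$-part $\omega$. Its $B$-part is positive, since the point lies in $\mathcal U$. For $\omega=0$ this proves Part 2.

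Together with Proposition 13(2), this shows that the reachable $N$-parts with gap at most $\bar\gamma$ are exactly the positive vectors of $\operatorname{span}H$ with such a gap. By (2), $\pi$ is therefore the partition that Theorem 9 associates with $H$. Hence $H=H_\pi$, which gives Part 1.

If the optimal solution is unique, a feasible point is determined by its $N$-part. This gives the last statement. ∎

## 9 Rates of Convergence with a Centered Dual Sequence

A long step multiplies the distance of $v(x)$ from the center by a large factor, which is why the methods of [11] and [10] insert correctors. We now show that the first $k_0$ steps can compensate in advance for all later errors.

**Theorem 16** *Let Assumptions 1–3 hold, and let $x^0$ be any interior point. There are an integer $k_0$ and a number $\bar\gamma>0$ with the following property. For every sequence with*

$$0<\gamma_0\le\bar\gamma,\qquad0<\gamma_{k+1}\le\gamma_k/4,$$

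*there are step sizes in $(0,1)$ for which*

1. *$c^Tx^{k_0+k}-c^*=\gamma_k$ for all $k\ge0$;*
2. *$x^k$ converges to a point in the relative interior of the optimal primal face;*
3. *$(y^k,s^k)$ converges to the analytic center of the optimal dual face, with error $O(c^Tx^k-c^*)$.*

**Proof:** Take the family $x(\zeta)$ and the constants of the proof of Theorem 15. Put $M=4C$, and reduce $\bar\gamma$ so that $M^2\bar\gamma\le1$ and $M\bar\gamma\le2\rho$. Let $t_k=\gamma_k/\gamma_{k+1}-1\ge3$, and let $\Pi$ be the orthogonal projection onto $S$. Consider the set

$$\mathcal Z=\{(\zeta,z^0,z^1,\dots):\ \zeta\in\mathcal B,\ z^k\in S,\ \|z^k\|\le M\gamma_k\}.$$

It is convex, and it is compact in the product topology.

To each element of $\mathcal Z$ we attach trial points $\hat x^k$, starting from $\hat x^{-1}=x(\zeta)$. To obtain $\hat x^k$, first move from $\hat x^{k-1}$ along $-p(\hat x^{k-1})$ to gap $\gamma_k$. Then add the correction in $\Lambda L$ that makes the $N$-part equal to $\gamma_k(v^*+z^k)$.

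As long as $\hat x^{k-1}\in\mathcal U$, (11) gives

$$\|\hat x^k-\hat x^{k-1}\|\le C'g(\hat x^{k-1}),\tag{13}$$

where $C'$ depends only on $C$, $\Lambda$ and $P$. The gaps of the trial points sum to at most $2g(x(\zeta))$. We may suppose that the family was chosen close enough to $\bar x$ that (13) keeps every trial point in $\mathcal U$. The trial points are then interior, and (11) applies to each of them.

Define a map on $\mathcal Z$ by

$$\zeta\mapsto\Psi\big(\zeta,\gamma_0(v^*+z^0)\big),\qquad z^k\mapsto\frac{t_k\Pi\big(z^k+h(\hat x^k)\big)-z^{k+1}}{t_k-1}.$$

The first component lies in $\mathcal B$, as shown after (12). By (11), the image of $z^k$ has norm at most

$$\tfrac32C(M^2\gamma_k^2+\gamma_k)+\tfrac18M\gamma_k\le3C\gamma_k+\tfrac18M\gamma_k\le M\gamma_k.$$

So the map sends $\mathcal Z$ into itself. It is continuous, since each component is a continuous function of finitely many coordinates. By the Schauder–Tychonoff theorem it has a fixed point.

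At the fixed point, (12) and (3) show that the correction used for $\hat x^0$ is zero. So $\hat x^0$ is reachable in $k_0$ steps. The other fixed point equations read

$$z^{k+1}=z^k+t_k\Pi h(\hat x^k).$$

If $\hat x^k$ is reachable, then $\Pi h(\hat x^k)=h(\hat x^k)$ by (10). By (3), the next correction is then zero as well. By induction, the trial points are successive iterates of the method. This proves Part 1.

By (13), the iterates converge. Their limit has gap zero and lies in $\mathcal U$, which proves Part 2.

Finally, $v(\hat x^k)-v^*=O(\gamma_k)$. The function $\sigma$ is smooth on $P^\circ$, and $\sigma(v^*)=s_N^*$. So Lemma 2 gives $s(\hat x^k)-s^*=O(\gamma_k)$. The same estimate for the dual estimates $y$ follows from Assumption 2. ∎

## 10 Comparison with the Accelerated Methods

Take $\gamma_0$ small and $\gamma_{k+1}=\gamma_k^2$ in Theorem 16. The primal and dual sequences then have limits of the same kind as in [10, Theorem 24], and the gap converges quadratically in a single step. Every higher order is obtained in the same way. In each row of the following table, the dual sequence converges to the analytic center of the optimal dual face.

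| Source | Steps per cycle | Order of the gap | Step sizes |
|---|---|---|---|
| Tsuchiya and Monteiro [11] | 2 | 1.3 | explicit rule |
| Saigal [10] | 3 | 2 | explicit rule |
| Theorem 16 | 1 | any | shown to exist |

The last row is not an algorithm. Its first $k_0$ step sizes depend on the solution and on the whole sequence $\{\gamma_k\}$, and we give no bound on $k_0$. Likewise, the Newton steps of Theorem 6 pass close to the boundary and need not improve the barrier function. The results show that, on a fixed problem, neither the search direction nor the requirement of a centered dual limit bounds the order of convergence. Any such bound must come from a further restriction on how the step sizes are chosen.

We have not determined whether $d$ Newton steps suffice to reach the center of every polytope from almost every start, or whether the bound $2d+1$ for all starts can be lowered.
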